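# Constant-Factor Approximation Algorithms for the One-Warehouse Multi-Retailer Problem with Concave Batch Order Costs and Linear Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give constant-factor approximation algorithms for the *one-warehouse multi-retailer* (OWMR) problem with deterministic dynamic demand, concave batch order costs and linear holding costs, all costs being time-invariant. The previous guarantees, due to Hu, Yu, Toriello and Dessouky, are $K+3$ for piecewise linear batch costs with $K\ge1$ positive slopes, and logarithmic in the horizon for general concave batch costs. Their algorithms are known to run in polynomial time when the smaller of the warehouse's and the retailer's holding rates is the same for all retailers. Under this condition we obtain a ratio of $2.62$ for all concave batch costs, and $2+\epsilon$ when the warehouse order cost is concave. For arbitrary holding rates the corresponding ratios are $4.52$ and $3.74$. For non-decreasing subadditive order costs and integer order quantities, we obtain $2.8$ under the condition and $5.56$ without it. All of the algorithms run in polynomial time.

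## 1 Introduction

In the *one-warehouse multi-retailer* (OWMR) problem, a product moves from a supplier through a warehouse to $N$ retailers, which face known demands over $T$ periods. Each facility pays for the orders it places and the inventory it holds. We seek a cheapest plan that meets every demand on time. The single-item *lot sizing problem* (LSP) and the *joint replenishment problem* (JRP) are special cases.

This paper concerns order costs that depend on the quantity ordered. Under a *concave batch cost*, an order is shipped in batches of a given capacity, and each batch costs a concave function of its load. Truckload tariffs and incremental discounts are *piecewise linear* (PWL) examples. We also consider the larger class of non-decreasing *subadditive* costs. Throughout, holding costs are linear and no cost depends on time.

Quantity discounts make the two echelons hard to coordinate. Warehouse orders of different sizes have different marginal costs, so a retailer may gain from a new order each time the warehouse obtains a better rate. The known approximation ratios therefore grow with the number of rates or with the length of the horizon. We show that neither dependence is necessary.

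### 1.1 Literature Review

The problem is $\mathcal{NP}$-hard even with fixed order costs (Arkin et al. 1989). For that case, Levi et al. (2008) round a *linear programming* (LP) relaxation to obtain a $1.8$-approximation, and Bienkowski et al. (2014) reach $1.791$ for the JRP. Stauffer et al. (2011) obtain a combinatorial $2$-approximation by solving the echelons separately and recombining the solutions. Gayon et al. (2017) extend this guarantee to a fixed cost per batch. They also treat warehouse costs that lie within a constant factor of a single affine function. Chan et al. (2002) bound the loss of zero-inventory-ordering policies under certain discounts, and Shen et al. (2009) give a logarithmic approximation for a class of PWL costs.

The closest work is Hu et al. (2020). Given optimal solutions of two single-echelon subproblems, they obtain three guarantees:

- $K+3$ for PWL concave batch costs, where $K\ge1$ is the number of positive slopes at the warehouse (their Theorem 5.6);
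- $\lceil\log_2T\rceil+2$ for general concave batch costs (Theorem 6.3);
- $2\lceil\log_2T\rceil$ for subadditive order costs (Theorem 7.1).

Let $h_0$ be the holding rate of the warehouse and $h_i$ that of retailer $i$. For concave batch costs, their subproblems are polynomially solvable under the *common-rate condition*

$$\min\{h_0,h_1\}=\dots=\min\{h_0,h_N\}.\tag{1}$$

This holds, for instance, when storage is cheapest at the warehouse. Without (1), they leave the complexity of the warehouse subproblem open. For subadditive costs, they note that the subproblems are typically $\mathcal{NP}$-hard.

Several results apply to the JRP with concave costs. Magnanti and Stratila (2012) give a strongly polynomial $4$-approximation when the item costs are concave and the joint cost is fixed. If each demand is viewed as an item, concave quantity costs become submodular set costs, for which Bosman and Olver (2020) obtain an $\mathcal O(\log\log T)$ ratio. Recently, Levi et al. (2026) obtained a ratio of $8k+1$ for submodular costs that depend on weighted totals in $k$ item categories. With concave costs at all facilities, the direct encoding in their model uses one category per retailer. We know of no earlier constant ratio for the OWMR problem with general concave order costs at both echelons.

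### 1.2 Our Contribution

Table 1 lists our ratios. For PWL concave batch costs they are below $K+3$ for every $K\ge1$, with or without (1). None of them assumes that optimal subproblem solutions are given.

| Order costs | Hu et al. (2020), given optimal subproblem solutions | This paper, under (1) | This paper, arbitrary rates |
|---|---|---|---|
| PWL concave batch, $K=1$ | $4$ | $2.62$ | $3.74$ |
| PWL concave batch, $K\ge2$ | $K+3$ | $2.62$ | $4.52$ |
| Concave batch | $\lceil\log_2T\rceil+2$ | $2.62$ | $4.52$ |
| PWL concave | $K+3$ | $2$ | $3.74$ |
| Concave | $\lceil\log_2T\rceil+2$ | $2+\epsilon$ | $3.74$ |
| Subadditive | $2\lceil\log_2T\rceil$ | $2.8$ | $5.56$ |

Table 1: Ratios for time-invariant, non-decreasing order costs and linear holding costs. Our entries in the last row assume integer order quantities.

For fixed order costs and fixed batch costs, the earlier ratios of $1.8$ and $2$ remain better than ours. Our algorithms are also slower than those of Hu et al. (2020).

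The main idea is to solve the echelons in sequence, linked by prices. An LP fractionally opens warehouse orders at various rates. After scaling, this solution defines a *transfer price* for each possible retailer order. Each retailer plans against these prices, and the warehouse then serves the resulting orders. The key step, Lemma 4.2, shows that each retailer has a cheap plan however many rates there are.

Several ingredients are known. Cutting the fractional service of a demand at a threshold, and rounding with randomly shifted points, follow Levi et al. (2008). Representing a concave cost by fixed-charge options is classical; see Magnanti and Stratila (2012). The separate treatment of the linear part of a batch cost follows Levi et al. (2008) and Gayon et al. (2017). Other sources are credited where they are used.

We state the model in §2 and the subproblems in §3. The algorithm and its general analysis are in §4. We treat concave batch costs under (1) in §5, remove (1) in §6, and turn to subadditive costs in §7. We conclude in §8.

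## 2 OWMR Formulation

Facility $0$ is the warehouse, and facilities $1,\dots,N$ are the retailers. Retailer $i$ has integer demand $d_i^t\ge0$ in period $t$. Write $D_i^t=\sum_{s\le t}d_i^s$, with $D_i^0=0$. Let $D_i=D_i^T$, which we assume is positive, and let $D=\sum_iD_i$.

Facility $i$ has a rational holding rate $h_i\ge0$ and an order cost $C_i$. Each $C_i$ is non-decreasing, has $C_i(0)=0$, and is subadditive: $C_i(q+q')\le C_i(q)+C_i(q')$. With order quantities $q_i^t$ and inventories $I_i^t$, the problem is

$$
\begin{aligned}
\text{(OWMR)}\quad\min\ &\sum_{t=1}^T\sum_{i=0}^N\big(C_i(q_i^t)+h_iI_i^t\big)\\
\text{s.t. }\ &I_0^t=I_0^{t-1}+q_0^t-\sum_{i=1}^Nq_i^t,&&\forall t,\\
&I_i^t=I_i^{t-1}+q_i^t-d_i^t,&&\forall t,\ i\ge1,\\
&I_i^0=I_i^T=0,&&\forall i,\\
&q\ge0,\quad I\ge0.
\end{aligned}
$$

A concave batch cost with integer capacity $Q_i\ge1$ has the form

$$C_i(q)=\lfloor q/Q_i\rfloor\,c_i(Q_i)+c_i(q\bmod Q_i),\tag{2}$$

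where $c_i$ is concave and non-decreasing on $[0,Q_i]$, with $c_i(0)=0$. A jump at zero is allowed, and capacities may differ between facilities. Such a cost is subadditive, is concave between consecutive multiples of $Q_i$, and satisfies $C_i(q+Q_i)=C_i(q)+c_i(Q_i)$. A concave cost is the special case $Q_i>D$.

We assume that each $C_i$ takes rational values at integers and can be evaluated there in polynomial time. A PWL cost is given by its pieces. Polynomial time means polynomial in $N$, $T$, $\log D$ and the encoding length of the cost data.

From now on order quantities are integers. For general subadditive costs this is part of the model. For concave batch costs it loses nothing, by the following observation.

**Observation 2.1.** *If every $C_i$ is concave on each interval $[n,n+1]$, $n\in\mathbb Z_+$, then the continuous problem has an integer optimal solution.*

*Proof.* Given a feasible solution, confine each order quantity to such an interval containing it. The resulting region is a network flow polytope with integer data, and the objective is concave on it. Some vertex, necessarily integer, costs no more than the given solution. There are finitely many integer solutions. $\square$

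We write $Z^*(P)$ for the optimal value of a problem $P$.

## 3 Single-Echelon Subproblems

We first describe the warehouse cost by affine functions. A *menu* consists of a number $\lambda\ge0$ and pairs $(\rho_k,\eta_k)\ge0$, $k=1,\dots,M$, called *types*, such that

$$C_0(q)\le\rho_k+(\eta_k+\lambda)q,\qquad\forall k,\ q=1,\dots,D.\tag{3}$$

We discard dominated types, so that $\rho_1<\dots<\rho_M$ and $\eta_1>\dots>\eta_M$. An *option* $v=(\tau,k)$ is a warehouse order of type $k$ in period $\tau$. We denote its data by $\tau_v,\rho_v,\eta_v$. Let $V$ be the set of options, and let $V_s=\{v\in V:\tau_v\le s\}$.

Number the units of retailer $i$ by $p=1,\dots,D_i$, so that unit $p$ is due in period $t_i(p)=\min\{t:D_i^t\ge p\}$. A *block* is a non-empty set $J=\{b+1,\dots,b'\}$ of consecutive units. Its *endpoints* are $b$ and $b'$, and its *due date* is $s_i(J)=t_i(b+1)$. Blocks will become retailer orders.

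Let $g_i=\min\{h_0,h_i\}$. We divide the cost of serving a block $J$ from an option $v\in V_{s_i(J)}$ into a retailer part and a warehouse part:

$$
\begin{aligned}
F_i(J)&=C_i(|J|)+(h_i-g_i)\sum_{p\in J}\big(t_i(p)-s_i(J)\big),\\
u_i(v,J)&=\sum_{p\in J}u_i(v,p),\qquad\text{where }u_i(v,p)=\eta_v+g_i\big(t_i(p)-\tau_v\big).
\end{aligned}
$$

All of these terms are non-negative. Given a partition $\mathcal P_i$ of each retailer's units into blocks, the *long-haul problem* is

$$\text{(LHP)}\qquad\min_{W\subseteq V}\ \Lambda(W),\qquad\Lambda(W)=\sum_{v\in W}\rho_v+\sum_{i=1}^N\sum_{J\in\mathcal P_i}\ \min_{v\in W\cap V_{s_i(J)}}u_i(v,J).$$

A minimum over an empty set is $+\infty$. We borrow the subproblem names from Hu et al. (2020), but our LHP serves retailer orders, whereas theirs serves the original demands.

**Proposition 3.1.** *Partitions $\mathcal P_i$ and a set $W$ with $\Lambda(W)<\infty$ yield a feasible OWMR solution of cost at most $\lambda D+\Lambda(W)+\sum_i\sum_{J\in\mathcal P_i}F_i(J)$.*

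*Proof.* Assign each block $J\in\mathcal P_i$ to an option $v$ attaining its minimum in $\Lambda(W)$. The warehouse orders its units in period $\tau_v$. The whole block goes to the retailer in period $s_i(J)$ if $h_i\ge h_0$, and in period $\tau_v$ otherwise. This is feasible, and in both cases unit $p\in J$ incurs holding cost

$$g_i\big(t_i(p)-\tau_v\big)+(h_i-g_i)\big(t_i(p)-s_i(J)\big).$$

By subadditivity, merging orders that fall in the same period does not increase their cost. Hence retailer $i$ pays at most $\sum_{J\in\mathcal P_i}C_i(|J|)$ for its orders. By (3), an option with $q$ assigned units costs at most $\rho_v+(\eta_v+\lambda)q$. Summing proves the claim. $\square$

Next, let $\bar y\in\mathbb R_+^V$ be a fractional choice of options. Define

$$\Xi_s=\Big\{\xi\in\mathbb R^{V_s}:\ \sum_v\xi_v=1,\ 0\le\xi_v\le\bar y_v\Big\},\qquad U_i(J)=\min_{\xi\in\Xi_{s_i(J)}}\sum_v\xi_vu_i(v,J).\tag{4}$$

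We call $U_i(J)$ the *transfer price* of $J$. It is computed by filling the capacities $\bar y_v$ in increasing order of $\eta_v-g_i\tau_v$.

A *grid* for retailer $i$ is a set $B_i\subseteq\{0,\dots,D_i\}$ containing $0$ and $D_i$. A *grid block* has both endpoints in $B_i$. For a parameter $\beta\ge1$, the *short-haul problem* of retailer $i$ is

$$\text{(SHP}_i)\qquad\min\Big\{\sum_{J\in\mathcal P}\big(F_i(J)+\beta U_i(J)\big):\ \mathcal P\text{ partitions }\{1,\dots,D_i\}\text{ into grid blocks}\Big\}.$$

This is a shortest path problem from $0$ to $D_i$ in the acyclic graph with node set $B_i$ and one arc per grid block.

The analysis needs one property of each echelon.

**Definition 3.2.** An *$(\alpha,\beta)$-procedure* takes a rational vector $\bar y$ and partitions $\mathcal P_i$ whose blocks have finite transfer prices. In polynomial time it returns a set $W$ with

$$\Lambda(W)\le\alpha\sum_v\rho_v\bar y_v+\beta\sum_i\sum_{J\in\mathcal P_i}U_i(J).$$

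A *schedule* for retailer $i$ is a vector $(q^1,\dots,q^T)\in\mathbb Z_+^T$ whose partial sums $X^s$ satisfy $X^s\ge D_i^s$ and $X^T=D_i$.

**Definition 3.3.** For $\gamma\ge1$, a grid $B_i$ is a *$\gamma$-grid* if, for every schedule $q$ and every non-increasing $\psi:\{1,\dots,T\}\to\mathbb R$, some partition $\mathcal P$ into grid blocks satisfies

$$\sum_{J\in\mathcal P}\big(C_i(|J|)+|J|\,\psi(s_i(J))\big)\le\sum_{s=1}^T\big(\gamma C_i(q^s)+q^s\psi(s)\big).\tag{5}$$

To construct grids we use the *positive consumption ordering* (PCO) property of Gayon et al. (2017). A schedule is PCO if $q^s>0$ implies $X^{s-1}<D_i^s$.

**Observation 3.4.** *Let $\psi$ be non-increasing. A schedule that is not PCO can be modified so that $\sum_sX^s$ decreases, while neither $\sum_sC_i(q^s)$ nor $\sum_sq^s\psi(s)$ increases.*

*Proof.* If $q^s>0$ and $X^{s-1}\ge D_i^s$, then $s<T$. Move the whole order to period $s+1$ and use subadditivity. $\square$

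Consider a PCO schedule with order periods $s_1<\dots<s_n$. Put $b_0=0$ and $b_j=X^{s_j}$. Put $L_j=D_i^{s_{j+1}-1}$ for $0\le j<n$, and $L_n=D_i$. Feasibility and PCO give

$$L_{j-1}\le b_{j-1}<D_i^{s_j}\le L_j\le b_j,\qquad j=1,\dots,n.\tag{6}$$

In particular, the block with endpoints $b_{j-1}$ and $b_j$ has due date $s_j$.

## 4 OWMR Approximation

Fix a menu, $\gamma$-grids $B_i$ and an $(\alpha,\beta)$-procedure, with $\alpha$ and $\beta$ rational. Choose rational numbers $\theta\in(0,1)$ and $\kappa\ge\ln(1/\theta)/(1-\theta)$, and set

$$a_1=\frac\alpha\theta,\qquad a_2=\beta\kappa,\qquad a_3=\frac1{1-\theta}.$$

The following LP has a variable $y_v$ for each option. It also has a variable $x_{i,J,v}$ for each retailer $i$, grid block $J$ and option $v\in V_{s_i(J)}$; for other $v$ we read $x_{i,J,v}=0$. The weights $a_1,a_2,a_3$ anticipate the losses in rounding.

$$
\begin{aligned}
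\text{(LP)}\quad\min\ &\lambda D+a_1\sum_v\rho_vy_v+\sum_{i,J,v}\big(a_2u_i(v,J)+a_3F_i(J)\big)x_{i,J,v}\\
\text{s.t. }\ &\sum_{J\ni p}\sum_vx_{i,J,v}=1,\qquad\forall i,p,&&\text{(7a)}\\
&\sum_{J\ni p}x_{i,J,v}\le y_v,\qquad\forall i,p,v,&&\text{(7b)}\\
&x\ge0,\quad y\ge0.
\end{aligned}
$$

Units between two consecutive grid points give identical constraints, so we keep only one of them. The LP then has $\mathcal O(TM\sum_i|B_i|^2)$ variables and constraints. Sums over the units of a block are computed period by period.

---

**Algorithm 1** OWMR approximation

*Phase I: Pricing*

1. Construct the menu and the grids.
2. Compute an optimal solution $(x,y)$ of LP.
3. Set $\bar y\leftarrow y/\theta$ and compute the transfer prices (4).

*Phase II: Sequential solution*

4. Solve SHP$_i$ for each retailer $i$, obtaining $\mathcal P_i$.
5. Apply the $(\alpha,\beta)$-procedure to $\bar y$ and $\mathcal P_1,\dots,\mathcal P_N$, obtaining $W$.
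6. Return the solution of Proposition 3.1.

---

We prove two lemmas and then combine them. The first compares LP with the optimum.

**Lemma 4.1.** *Suppose that for each $q=1,\dots,D$ there is a type $k$ with*

$$a_1\rho_k+(a_2\eta_k+\lambda)q\le R_0\,C_0(q).\tag{8}$$

*Then $Z^*(\mathrm{LP})\le\max\{R_0,a_2,\gamma a_3\}\,Z^*(\mathrm{OWMR})$.*

*Proof.* Take an optimal OWMR solution $q$. For each $\tau$ with $q_0^\tau>0$, choose a type $k_\tau$ satisfying (8) for that quantity. Let $W$ be the set of options $(\tau,k_\tau)$, and let $y$ be its indicator vector.

Trace the units through both echelons in first-in-first-out order. Fix a retailer $i$. Its unit $p$ is ordered by the warehouse in some period $\tau(p)$ and by the retailer in some period $s(p)$, where $\tau(p)\le s(p)\le t_i(p)$.

Define $\phi(s)=\min\{\eta_v-g_i\tau_v:v\in W\cap V_s\}$. Before the first warehouse order, set $\phi$ equal to its value at that order. Then

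$$\psi(s)=\frac{a_2}{a_3}\phi(s)-(h_i-g_i)s$$

is non-increasing. Let $\mathcal P$ satisfy (5) for this $\psi$ and the schedule $q_i$.

For $J\in\mathcal P$, the set $W\cap V_{s_i(J)}$ is non-empty, because the first unit of $J$ is delivered on time. Let $v(J)$ attain $\phi(s_i(J))$, and set $x_{i,J,v(J)}=1$. Doing this for every retailer, with all other $x$ variables zero, gives a feasible LP solution.

Multiply (5) by $a_3$ and add $\big(a_2g_i+a_3(h_i-g_i)\big)\sum_pt_i(p)$ to both sides. Since $\phi(s(p))\le\eta_{k_{\tau(p)}}-g_i\tau(p)$, we obtain

$$
\begin{aligned}
\sum_{J\in\mathcal P}\big(a_2u_i(v(J),J)+a_3F_i(J)\big)\le{}&\gamma a_3\sum_sC_i(q_i^s)+a_2\sum_p\eta_{k_{\tau(p)}}\\
&+\sum_p\Big[a_2g_i\big(t_i(p)-\tau(p)\big)+a_3(h_i-g_i)\big(t_i(p)-s(p)\big)\Big].
\end{aligned}
$$

The bracket is at most $\max\{a_2,a_3\}$ times $g_i(s(p)-\tau(p))+h_i(t_i(p)-s(p))$. As $g_i\le h_0$, the latter is at most the true holding cost of unit $p$.

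Now sum over the retailers and add $\lambda D+a_1\sum_v\rho_vy_v$. The terms involving the menu total

$$\sum_{\tau:\,q_0^\tau>0}\big(a_1\rho_{k_\tau}+(a_2\eta_{k_\tau}+\lambda)q_0^\tau\big)\le R_0\sum_\tau C_0(q_0^\tau).$$

Thus each component of the optimal cost is multiplied by at most $\max\{R_0,a_2,\gamma a_3\}$. $\square$

The second lemma bounds the cost of the short-haul problems. For each unit, we sort the blocks that fractionally serve it by where they start. The earliest $\theta$ of this mass guarantees a finite transfer price. The remaining $1-\theta$ supplies the retailer's orders.

**Lemma 4.2.** *If $(x,y)$ is feasible for LP and $\bar y=y/\theta$, then for every retailer $i$,*

$$Z^*(\mathrm{SHP}_i)\le\sum_{J,v}\big(a_2u_i(v,J)+a_3F_i(J)\big)x_{i,J,v}.$$

*Proof.* We omit the index $i$ and write $x_J=\sum_vx_{J,v}$. Order the grid blocks by first unit, breaking ties by last unit, and denote this order by $\preceq$. For $p\in J$, define

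$$z(J,p)=\sum_{J'\preceq J,\ J'\ni p}x_{J'},\qquad w(J,p)=\min\big\{x_J,\ (z(J,p)-\theta)^+\big\}.$$

Set $w(J,p)=0$ for $p\notin J$.

Fix $p$. By (7a), the intervals $\big(z(J,p)-x_J,\ z(J,p)\big]$ for $J\ni p$ partition $(0,1]$. The number $w(J,p)$ is the length of the part of the interval of $J$ that lies above $\theta$. Here and below we omit terms of zero weight. Then

$$\sum_{J\ni p}w(J,p)=1-\theta,\qquad\sum_{J\ni p}\frac{w(J,p)}{z(J,p)}\le\int_\theta^1\frac{dz}z=\ln\frac1\theta.\tag{9}$$

*A fractional partition.* Let $p<p'$ be units of $J$. A block $J'\preceq J$ that contains $p'$ also contains $p$, because it starts no later than $J$. Hence $z(J,\cdot)$ and $w(J,\cdot)$ are non-increasing on $J$. Both are also constant between consecutive grid points.

Call a grid block $J'\subseteq J$ a *prefix* of $J$ if it has the same first unit. For a prefix $J'$ with last unit $p'$, put

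$$\mu(J,J')=w(J,p')-w(J,p'+1)\ge0.$$

Put $\mu(J,J')=0$ if $J'$ is not a prefix of $J$. Telescoping gives

$$\sum_{J'\ni p}\mu(J,J')=w(J,p),\qquad\sum_{J'}\mu(J,J')\le x_J.\tag{10}$$

Let $\hat x_{J'}=a_3\sum_J\mu(J,J')$. By (9) and (10), $\sum_{J'\ni p}\hat x_{J'}=1$ for every $p$. Subtracting these equations for consecutive units shows that $\hat x$ is a unit flow from $0$ to $D_i$ in the graph of SHP$_i$. It is therefore a convex combination of paths, and

$$Z^*(\mathrm{SHP}_i)\le\sum_{J'}\hat x_{J'}\big(F(J')+\beta U(J')\big).\tag{11}$$

*Retailer costs.* A prefix $J'$ of $J$ has $s(J')=s(J)$. Since the order cost is non-decreasing, $F(J')\le F(J)$. By (10),

$$\sum_{J'}\hat x_{J'}F(J')\le a_3\sum_Jx_JF(J).\tag{12}$$

*Transfer prices.* Let $\pi(s,p)=\min_{\xi\in\Xi_s}\sum_v\xi_vu(v,p)$. The minimizers do not depend on $p$, so $U(J')=\sum_{p\in J'}\pi(s(J'),p)$. Let

$$A_p=\sum_{J\ni p}\sum_vx_{J,v}\,u(v,p).$$

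Suppose $w(J,p)>0$, so that $z(J,p)>\theta$. Consider the vector

$$\xi_v=\frac1{z(J,p)}\sum_{J'\preceq J,\ J'\ni p}x_{J',v}.$$

Its entries sum to one, and $\xi_v\le y_v/\theta$ by (7b). It is supported on $V_{s(J)}$, because $J'\preceq J$ implies $s(J')\le s(J)$. Thus $\xi\in\Xi_{s(J)}$. The terms of $A_p$ are non-negative, so $\pi(s(J),p)\le A_p/z(J,p)$. Using (10) and then (9),

$$\sum_{J'}\hat x_{J'}U(J')=a_3\sum_p\sum_{J\ni p}w(J,p)\,\pi(s(J),p)\le\kappa\sum_pA_p=\kappa\sum_{J,v}x_{J,v}\,u(v,J).\tag{13}$$

Substituting (12) and (13) in (11) proves the lemma. $\square$

**Proposition 4.3.** *Given a menu satisfying (8), $\gamma$-grids and an $(\alpha,\beta)$-procedure, Algorithm 1 is a $\max\{R_0,a_2,\gamma a_3\}$-approximation. Steps 2–6 take time polynomial in the sizes of the input, the menu and the grids.*

*Proof.* By Lemma 4.2, the blocks chosen in Step 4 have finite transfer prices. By Proposition 3.1 and Definition 3.2, the returned solution costs at most

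$$\lambda D+\frac\alpha\theta\sum_v\rho_vy_v+\sum_iZ^*(\mathrm{SHP}_i).$$

Lemma 4.2 bounds this by $Z^*(\mathrm{LP})$, and Lemma 4.1 gives the ratio. The work consists of one LP, the greedy computation of (4), $N$ shortest path problems and one call to the procedure. $\square$

## 5 Approximation for Concave Batch Costs

Three lemmas provide the menu, the grids and the procedure. The main result follows them.

**Lemma 5.1.** *Let $0<\epsilon\le1$, and let $C_0$ be a concave batch cost. A menu with $\mathcal O(1+\epsilon^{-1}\log D)$ types, computable in time polynomial in the input size and $1/\epsilon$, satisfies (8) with*

$$R_0=\begin{cases}(1+\epsilon)\max\{a_1,a_2\},&\text{if }C_0\text{ is concave},\\(1+\epsilon)\max\{a_1,a_2\}+1,&\text{in general.}\end{cases}$$

*For a PWL cost with $K$ positive slopes, the same bounds hold with $\epsilon=0$ and at most $K+1$ types.*

*Proof.* If $C_0$ is concave, let $\hat C=C_0$ and $\lambda=0$. Otherwise, let $\hat C(q)=c_0(\min\{q,Q_0\})$ and $\lambda=c_0(Q_0)/Q_0$. In both cases $\hat C$ is concave and non-decreasing, and

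$$\max\{\hat C(q),\lambda q\}\le C_0(q)\le\hat C(q)+\lambda q.\tag{14}$$

For batch costs, the left inequality uses monotonicity and $c_0(q)\ge\lambda q$ on $[0,Q_0]$. The right one is immediate for $q\le Q_0$. For larger $q$ it follows from $C_0(q)\le\lceil q/Q_0\rceil c_0(Q_0)$.

For $j=0,\dots,\lfloor\log_{1+\epsilon}D\rfloor$, let $n=\lceil(1+\epsilon)^j\rceil$. Take as a type the affine function $\rho+\eta q$ that agrees with $\hat C$ at $n$ and $n+1$. Its slope is non-negative. By concavity it is at least $\hat C$ at every non-negative integer, so $\rho\ge0$. Now (14) gives (3).

Each $q\in\{1,\dots,D\}$ satisfies $n\le q\le(1+\epsilon)n$ for one of these $n$. For that type,

$$\rho+\eta q\le\frac qn\,\hat C(n)\le(1+\epsilon)\hat C(q).$$

Together with the left inequality in (14), this gives (8).

In the PWL case, $\hat C$ is the minimum on $(0,\infty)$ of at most $K+1$ affine functions with non-negative coefficients. We use these as the types. $\square$

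The next lemma adapts the regeneration structure of lot sizing with batches (Lippman 1969, Akbalik and Rapine 2012).

**Lemma 5.2.** *Let $C_i$ be a concave batch cost. Let $B_i$ consist of the integers $b\in[0,D_i]$ such that*

$$b\equiv D_i^t\pmod{Q_i}\quad\text{and}\quad0\le b-D_i^{t'}<Q_i\qquad\text{for some }t,t'\in\{0,\dots,T\}.$$

*Then $B_i$ is a $1$-grid, and $|B_i|\le(T+1)^2$.*

*Proof.* Each pair $(t,t')$ determines at most one $b$, and every $D_i^t$ lies in $B_i$.

Fix a non-increasing $\psi$. Among the schedules minimizing $\sum_s(C_i(q^s)+q^s\psi(s))$, choose one with the least $\sum_sX^s$. It is PCO by Observation 3.4. In the notation of (6), it suffices to show that $b_j\in B_i$ for $1\le j<n$.

Suppose first that $b_j-L_j\ge Q_i$. By (6), the order in period $s_j$ exceeds $Q_i$. Move $Q_i$ of its units to period $s_{j+1}$. This is feasible because $b_j-Q_i\ge L_j$. It leaves the total order cost unchanged, does not increase the $\psi$ term, and decreases $\sum_sX^s$. This contradicts our choice, so $0\le b_j-L_j<Q_i$.

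Suppose next that $b_j$ is congruent to no $D_i^t$ modulo $Q_i$. Let $b_l,\dots,b_{l'}$ be the maximal run of consecutive endpoints that contains $b_j$ and whose members are all congruent to $b_j$. The run excludes $b_0$ and $b_n$. By maximality, neither the order in period $s_l$ nor the one in period $s_{l'+1}$ is a multiple of $Q_i$.

Move one unit between these two orders, in either direction. This changes $X^s$ by one for $s_l\le s<s_{l'+1}$. In these periods $X^s$ is congruent to $b_j$, so $X^s>D_i^s$. Hence both moves are feasible.

If $q$ is the size of either order, then $C_i$ is concave on $[q-1,q+1]$. The average objective value of the two new schedules is therefore at most the minimum, so both are optimal. One of them has smaller $\sum_sX^s$, which is again a contradiction. $\square$

The third lemma is a form of the integrality of the facility location formulation of the LSP (Krarup and Bilde 1977). We include a short proof.

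**Lemma 5.3.** *Under (1), there is a $(1,1)$-procedure for every menu.*

*Proof.* Let $g$ be the common value of the $g_i$, and let $f_v=\eta_v-g\tau_v$. Then $u_i(v,J)=|J|f_v+g\sum_{p\in J}t_i(p)$. All blocks therefore rank the options in the same way, by $f_v$. Fix a rule for breaking ties.

For any $W$, the best option in $W\cap V_s$ only improves as $s$ grows. Each option thus serves the blocks due in an interval of periods. It follows that LHP is solved exactly by the recursion of Wagner and Whitin (1958): partition the due dates into intervals, and serve each interval from the cheapest single option available at its start, counting its fixed charge.

It remains to bound $Z^*(\mathrm{LHP})$. List the options as $v_1,v_2,\dots$ in non-decreasing order of period. Add a dummy $v_0$ with capacity $\bar y_{v_0}=1$, ranked last. Let $\xi^m$ be the probability vector on $\{v_0,\dots,v_m\}$ obtained by filling the capacities $\bar y$ in order of rank. Adding an option cannot increase the weight of an older one, so $\xi_v^m\le\xi_v^{m-1}$ for $v\ne v_m$.

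Define a random sequence starting at $Y_0=v_0$. Given $Y_{m-1}=v$, let $Y_m=v$ with probability $\xi_v^m/\xi_v^{m-1}$, and let $Y_m=v_m$ otherwise. By induction, $Y_m$ has distribution $\xi^m$.

Let $W$ be the set of non-dummy options in this sequence. Option $v_m$ can enter only at step $m$, so

$$\Pr(v_m\in W)=\xi^m_{v_m}\le\bar y_{v_m}.$$

For a block $J\in\mathcal P_i$, take $m=|V_{s_i(J)}|$. Since $U_i(J)$ is finite, $\xi^m$ puts no weight on the dummy and attains the minimum in (4). Serving $J$ from $Y_m$ thus has expected cost $U_i(J)$. Consequently

$$Z^*(\mathrm{LHP})\le\mathbb E\,\Lambda(W)\le\sum_v\rho_v\bar y_v+\sum_i\sum_{J\in\mathcal P_i}U_i(J).\qquad\square$$

**Theorem 5.4.** *Suppose all order costs are concave batch costs and the linear holding rates satisfy (1). Then Algorithm 1 gives a polynomial-time $2.62$-approximation for the OWMR problem.*

*If in addition $C_0$ is concave, it gives a $(2+\epsilon)$-approximation for every $\epsilon>0$, in time polynomial in the input size and $1/\epsilon$. If $C_0$ is PWL concave, the ratio is $2$.*

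*Proof.* By Lemmas 5.2 and 5.3, we may take $\alpha=\beta=\gamma=1$.

For the first claim, let $\theta=0.618$ and $\kappa=1.26$. Then $a_1<1.6182$, $a_2=1.26$ and $a_3<2.6179$. Lemma 5.1 with $\epsilon=10^{-4}$ gives $R_0<2.619$, and Proposition 4.3 applies.

For concave $C_0$, let $\theta=1/2$ and $\kappa=1.39>2\ln2$. Then $a_1=a_3=2$ and $a_2<2$. We may assume $\epsilon\le1$. Lemma 5.1 with accuracy $\epsilon/2$ gives $R_0=2+\epsilon$, and in the PWL case it gives $R_0=2$. $\square$

For PWL costs, LP has $\mathcal O(NT^5(K+1))$ variables. The number of slopes thus affects the running time but not the ratio.

## 6 Approximation for Arbitrary Holding Rates

Condition (1) was used only in Lemma 5.3. Without it, retailers rank the options differently. One with cheap storage may prefer an old order at a low rate, while another prefers a recent order.

We handle this by grouping types with similar fixed charges. Geometric grouping is standard in buy-at-bulk network design (Guha et al. 2001). The random offset is familiar from power-of-two policies (Teo and Bertsimas 2001).

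A *classification* partitions the types $1,\dots,M$ into intervals, called *classes* and numbered in increasing order. Let $k(j)$ be the last type of class $j$; it has the lowest rate $\eta$ in that class. Let $j(v)$ be the class of the type of option $v$.

---

**Algorithm 2** Long-haul rounding for a given classification

1. Draw $\omega$ uniformly from $[0,1)$ and set $W\leftarrow\emptyset$.
2. For each class $j$:
   - List the options $v$ with $j(v)\ge j$ in non-decreasing order of period.
   - Starting at zero, assign them consecutive half-open segments of the real line, of lengths $\bar y_v$.
   - For each $v$ whose segment meets $\omega+\mathbb Z$, add the option $(\tau_v,k(j))$ to $W$.
3. Return $W$.

---

**Lemma 6.1.** *For arbitrary holding rates and every menu with $M$ types, there is an $(M,2)$-procedure and a $(3/\ln3,\,2)$-procedure.*

*Proof.* We bound the two parts of $\mathbb E\,\Lambda(W)$ and then remove the randomness.

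*Service costs.* Fix any classification and a block $J\in\mathcal P_i$. Let $s=s_i(J)$, and let $\xi$ attain $U_i(J)$. For $v\in V_s$, put $e_v=\eta_v+g_i(s-\tau_v)$. Let $e(W)$ be the least $e_v$ over $W\cap V_s$.

For $r\ge0$, let $S=\{v\in V_s:e_v\le r\}$. We claim that

$$\Pr\big(e(W)\le2r\big)\ge\sum_{v\in S}\xi_v.\tag{15}$$

Assume $S\ne\emptyset$. Let $j$ be the lowest class occurring in $S$, and let $\tau$ be the earliest period occurring in $S$. Then $\eta_{k(j)}\le r$ and $g_i(s-\tau)\le r$.

In the list for class $j$, the options with periods in $[\tau,s]$ are consecutive and include all of $S$. Their segments form a half-open interval of length at least $\sum_{v\in S}\xi_v$, a number that is at most one. The interval therefore meets $\omega+\mathbb Z$ with at least this probability. When it does, $W$ contains an option $(\tau',k(j))$ with $\tau\le\tau'\le s$, and so $e(W)\le2r$. This proves (15).

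For large $r$ the interval has length at least one, so $e(W)$ is always finite. Integrating the complementary probabilities in (15) over $r$ gives $\mathbb E\,e(W)\le2\sum_v\xi_ve_v$. Finally,

$$u_i(v,J)=|J|e_v+g_i\sum_{p\in J}\big(t_i(p)-s\big),$$

where the last term is non-negative and independent of $v$. The expected cost of serving $J$ is thus at most $2U_i(J)$.

*Fixed charges.* In each list, the segment of $v$ is hit with probability at most $\bar y_v$. Hence

$$\mathbb E\sum_{v\in W}\rho_v\le\sum_v\bar y_v\sum_{j\le j(v)}\rho_{k(j)}.\tag{16}$$

If every type is its own class, the inner sum is at most $M\rho_v$.

For the other bound, draw $\chi$ uniformly from $[0,1)$, independently of $\omega$. For $\rho>0$, let $\ell(\rho)$ be the least number $3^{n+\chi}$, $n\in\mathbb Z$, that is at least $\rho$. Let $\ell(0)=0$. Put two types in the same class when their fixed charges have the same value of $\ell$. The inner sum in (16) is then at most

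$$\ell(\rho_v)\Big(1+\frac13+\frac19+\cdots\Big)=\frac32\,\ell(\rho_v).$$

For $\rho>0$, the variable $\log_3(\ell(\rho)/\rho)$ is uniform on $[0,1)$. Thus $\mathbb E\,\ell(\rho)=2\rho/\ln3$, and the expected fixed charges are at most $(3/\ln3)\sum_v\rho_v\bar y_v$.

*Derandomization.* The classification changes only when $3^\chi$ passes one of at most $M$ rational numbers $\rho_k3^{-n}\in[1,3)$. For a given classification, $W$ changes only when $\omega$ passes the fractional part of a segment endpoint. We can therefore list all possible outcomes in polynomial time. The one with least $\Lambda(W)$ costs at most the expectation. $\square$

**Theorem 6.2.** *For concave batch order costs and arbitrary linear holding rates, Algorithm 1 gives a polynomial-time $4.52$-approximation for the OWMR problem. The ratio is $3.74$ if $C_0$ is concave, or if it is a PWL concave batch cost with $K=1$.*

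*Proof.* Use Lemma 5.1 with $\epsilon=10^{-4}$, or its exact form for PWL costs. Use the $1$-grids of Lemma 5.2, and Lemma 6.1 with $\beta=2$. We may take $\alpha=2.731>3/\ln3$. When $K=1$ the menu has at most two types, so we may take $\alpha=2$. Proposition 4.3 and Table 2 give the ratios. $\square$

| Warehouse cost | $\alpha$ | $\theta$ | $\kappa$ | $a_1\le$ | $a_2$ | $a_3\le$ | $R_0\le$ |
|---|---|---|---|---|---|---|---|
| Concave batch | $2.731$ | $0.778$ | $1.14$ | $3.511$ | $2.28$ | $4.505$ | $4.512$ |
| Concave | $2.731$ | $0.732$ | $1.17$ | $3.731$ | $2.34$ | $3.732$ | $3.732$ |
| PWL batch, $K=1$ | $2$ | $0.732$ | $1.17$ | $2.733$ | $2.34$ | $3.732$ | $3.733$ |

Table 2: Parameters for Theorem 6.2.

## 7 Extension to Subadditive Costs

Concavity was used only to construct the menu and the grids. We now construct both for arbitrary non-decreasing subadditive costs, starting from a geometric discretization in the style of Halman et al. (2009).

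Fix $0<\epsilon\le1$. For facility $i$, let $\mathcal Q_i$ consist of the integers

$$\max\{q\in\{1,\dots,D\}:C_i(q)\le(1+\epsilon)^jC_i(1)\},\qquad j=0,\dots,\lceil\log_{1+\epsilon}D\rceil.$$

They can be found by binary search. For each $q\in\{1,\dots,D\}$ there is $\bar q\in\mathcal Q_i$ with

$$\bar q\ge q,\qquad C_i(\bar q)\le(1+\epsilon)C_i(q).\tag{17}$$

To see this, take the least $j\ge0$ with $C_i(q)\le(1+\epsilon)^jC_i(1)$. It lies in the stated range because $C_i(q)\le D\,C_i(1)$.

**Lemma 7.1.** *For non-decreasing subadditive $C_0$, the types $\big(C_0(\bar q),\,C_0(\bar q)/\bar q\big)$ for $\bar q\in\mathcal Q_0$, together with $\lambda=0$, form a menu. It satisfies (8) with $R_0=(1+\epsilon)(a_1+a_2)$.*

*Proof.* Inequality (3) follows from

$$C_0(q)\le\lceil q/\bar q\rceil\,C_0(\bar q)\le(1+q/\bar q)\,C_0(\bar q).$$

For the type given by (17), both $\rho$ and $\eta q$ are at most $(1+\epsilon)C_0(q)$. $\square$

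The difficulty in building a grid is that a cumulative order quantity may depend on a long sequence of order sizes. We break every such sequence at regular intervals, as in the shifting technique of Hochbaum and Maass (1985).

**Lemma 7.2.** *Let $C_i$ be non-decreasing and subadditive, and let $m=\lceil1/\epsilon\rceil$. Let $B_i$ consist of the non-negative integers obtained from some $D_i^t$, $0\le t\le T$, by subtracting at most $m-1$ elements of $\mathcal Q_i$, with repetition allowed. Then $B_i$ is a $(1+\epsilon)^2$-grid, and*

$$|B_i|\le(T+1)(|\mathcal Q_i|+1)^{m-1}.$$

*Proof.* The size bound is immediate. By Observation 3.4, it suffices to prove (5) for a PCO schedule. Use the notation of (6), and write $q_j=b_j-b_{j-1}$.

Suppose each $b_j$ is replaced by an integer in $[L_j,b_j]$. By (6), the new endpoints still define $n$ non-empty blocks, with due dates $s_1,\dots,s_n$. No unit moves to an earlier block, so the $\psi$ term does not increase. We therefore need only find such endpoints in $B_i$ that increase the order cost by a factor of at most $(1+\epsilon)^2$.

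Split $\{1,\dots,n-1\}$ into $m$ residue classes modulo $m$, some possibly empty. One class $G$ satisfies

$$\sum_{j\in G}C_i(q_j)\le\epsilon\sum_{j=1}^nC_i(q_j).$$

Set $b'_j=L_j$ for $j\in G$, and $b'_j=b_j$ otherwise. Let $q'_j=b'_j-b'_{j-1}$. If $j-1\notin G$, then $q'_j\le q_j$. If $j-1\in G$, then $q'_j\le q_j+q_{j-1}$, because $L_{j-1}>b_{j-2}$. By monotonicity and subadditivity,

$$\sum_jC_i(q'_j)\le(1+\epsilon)\sum_jC_i(q_j).$$

Let $\bar q_j\in\mathcal Q_i$ satisfy (17) for $q'_j$. Define

$$b''_n=D_i,\qquad b''_{j-1}=\max\{L_{j-1},\ b''_j-\bar q_j\},\quad j=n,\dots,1.$$

Since $\bar q_j\ge q'_j$, backward induction gives $L_j\le b''_j\le b'_j$ for all $j$. Also $b''_j-b''_{j-1}\le\bar q_j$, so

$$\sum_jC_i(b''_j-b''_{j-1})\le\sum_jC_i(\bar q_j)\le(1+\epsilon)^2\sum_jC_i(q_j).$$

It remains to check that $b''_j\in B_i$. We have $b''_j=L_j$ for every $j\in G\cup\{0,n\}$. Given any $j$, let $j'\ge j$ be the first index with $b''_{j'}=L_{j'}$. Then $j'-j\le m-1$, and

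$$b''_j=L_{j'}-\bar q_{j+1}-\dots-\bar q_{j'}.$$

Since $L_{j'}$ is a cumulative demand, $b''_j\in B_i$. $\square$

**Theorem 7.3.** *For non-decreasing subadditive order costs, linear holding costs and integer order quantities, Algorithm 1 gives a polynomial-time $5.56$-approximation for the OWMR problem. Under (1), the ratio is $2.8$.*

*Proof.* Apply Lemmas 7.1 and 7.2 with $\epsilon=10^{-4}$, so that $\gamma<1.00021$. Because $\epsilon$ is fixed, the menu and the grids have polynomial size.

For arbitrary rates, use Lemma 6.1 with $\alpha=2.731$ and $\beta=2$, and let $\theta=0.82$ and $\kappa=1.11$. Then $a_1<3.331$, $a_2=2.22$ and $a_3<5.556$. Hence $R_0<5.552$ and $\gamma a_3<5.558$.

Under (1), use Lemma 5.3, and let $\theta=0.642$ and $\kappa=1.238$. Then $a_1<1.558$, $a_2=1.238$ and $a_3<2.794$. Hence $R_0<2.797$ and $\gamma a_3<2.795$.

In both cases Proposition 4.3 completes the proof. $\square$

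**Corollary 7.4.** *With integer order quantities, the ratios $2.62$, $4.52$ and $3.74$ of Theorems 5.4 and 6.2 remain valid when the retailers' order costs are only non-decreasing and subadditive, the other assumptions being unchanged. So does the ratio $2+\epsilon$, in polynomial time for each fixed $\epsilon>0$.*

*Proof.* Replace Lemma 5.2 by Lemma 7.2. In Proposition 4.3, only the term $\gamma a_3$ changes. For $\gamma<1.00021$ it stays below each of the three constants. For the last claim, choose the accuracy of the grids so that $2\gamma\le2+\epsilon$. $\square$

The grids of Lemma 7.2 have size $T(\log D)^{\mathcal O(1/\epsilon)}$ for fixed $\epsilon$, so the results of this section are mainly of theoretical interest. By Observation 2.1, they also hold for continuous quantities whenever each order cost is concave between consecutive integers.

## 8 Conclusions

With time-invariant costs and linear holding costs, the OWMR problem with concave batch order costs has a polynomial-time approximation ratio that depends on neither the number of slopes nor the horizon. The ratio is $2.62$ under the common-rate condition and $4.52$ in general. For non-decreasing subadditive order costs and integer quantities, the corresponding ratios are $2.8$ and $5.56$.

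We have not shown that any of these constants is tight. It would be interesting to know whether the ratio of $2$ for fixed batch costs extends to all concave batch costs, and whether the loss in §6 can be avoided. Computing the transfer prices combinatorially could make the method much faster. Finally, our analysis assigns holding costs to individual units. It therefore does not cover subadditive holding costs, for which Hu et al. (2020) give a logarithmic guarantee when optimal subproblem solutions are available.

## References

A. Akbalik and C. Rapine. Polynomial time algorithms for the constant capacitated single-item lot sizing problem with stepwise production cost. *Operations Research Letters*, 40:390–397, 2012.

E. Arkin, D. Joneja, and R. Roundy. Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters*, 8:61–66, 1989.

M. Bienkowski, J. Byrka, M. Chrobak, Ł. Jeż, D. Nogneng, and J. Sgall. Better approximation bounds for the joint replenishment problem. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pages 42–54, 2014.

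T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *Integer Programming and Combinatorial Optimization*, 2020. arXiv:1912.00101.

L.M.A. Chan, A. Muriel, Z.-J. Shen, D. Simchi-Levi, and C.-P. Teo. Effective zero-inventory-ordering policies for the single-warehouse multiretailer problem with piecewise linear cost structures. *Management Science*, 48:1446–1460, 2002.

J.-P. Gayon, G. Massonnet, C. Rapine, and G. Stauffer. Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Mathematics of Operations Research*, 42, 2017. doi:10.1287/moor.2016.0830.

S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problems. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*, 2001.

N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34:674–685, 2009.

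D.S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

W. Hu, Z. Yu, A. Toriello, and M.M. Dessouky. Decomposition-based approximation algorithms for the one-warehouse multi-retailer problem with concave batch order costs. Optimization Online, version of May 8, 2020.

J. Krarup and O. Bilde. Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. In *Numerische Methoden bei Optimierungsaufgaben, Band 3*, pages 155–180. Birkhäuser, 1977.

R. Levi, R. Roundy, D. Shmoys, and M. Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54:763–776, 2008.

R. Levi, G. Perakis, and E. Zhang. Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858, 2026.

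S.A. Lippman. Optimal inventory policy with multiple set-up costs. *Management Science*, 16:118–138, 1969.

T.L. Magnanti and D. Stratila. Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems. arXiv:1202.2654, 2012.

Z.-J. Shen, J. Shu, D. Simchi-Levi, C.-P. Teo, and J. Zhang. Approximation algorithms for general one-warehouse multi-retailer systems. *Naval Research Logistics*, 56:642–658, 2009.

G. Stauffer, G. Massonnet, C. Rapine, and J.-P. Gayon. A simple and fast 2-approximation algorithm for the one-warehouse multi-retailer problem. In *Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms*, pages 67–79, 2011.

C.-P. Teo and D. Bertsimas. Multistage lot sizing problems via randomized rounding. *Operations Research*, 49:599–608, 2001.

H.M. Wagner and T.M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.
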